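# APPROACHABILITY OF THE EXPECTED PAYOFF IN A TWO-PERSON GAME

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Fix an $r\times s$ matrix $M$ of probability distributions on $\mathbb R^k$, each with a finite moment of order $\alpha>1$. At stage $n$, player I draws a row $i_n$ from a mixed move $p_n\in P$, and player II independently draws a column $j_n$ from a mixed move $q_n\in Q$. Here $P$ and $Q$ are the probability simplices. The payoff $Y_n$ is drawn from $M(i_n,j_n)$. Write $\omega(p,q)$ for the mean payoff of a pair of moves, $K$ for the diameter of the set of mean payoffs, $\delta$ for Euclidean distance, and

$$\bar Y_n=\frac1n\sum_{m=1}^nY_m,\qquad \bar\omega_n=\frac1n\sum_{m=1}^n\omega(p_m,q_m).\tag{1.1}$$

A nonempty closed set $S$ is *approachable* if I can force $\delta(\bar Y_n,S)\to0$ a.s. against every strategy of II.

A *schedule* is a sequence $\mathbf q=(q_1,q_2,\dots)$ of mixed moves fixed in advance. A *rule* is a sequence of Borel maps $p_{n+1}=f_n(q_1,\dots,q_n)$. The rule is *continuous* if each $f_n$ is, and it *approaches* $S$ if $\delta(\bar\omega_n(\mathbf q),S)\to0$ for every schedule.

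In the model of Hou [8], mixed moves are announced after each stage, so I can follow a rule. Hou's Theorems 3 and 4, with his inequality (3.18), give every approachable set a rule for which $\delta(\bar\omega_n,S)\le K/\sqrt n$. Against a schedule, $\bar\omega_n$ is not random and equals $E\bar Y_n$. Together with his Theorem 1, this yields, against every schedule,

$$\delta(E\bar Y_n,S)\le K/\sqrt n\qquad\text{and}\qquad \bar Y_n-E\bar Y_n\to0\quad\text{a.s.}\tag{1.2}$$

We ask how much of (1.2) remains when mixed moves are not announced. Call a behavior strategy of I *ordinary* if it depends only on past rows, columns and payoffs. Approachability itself is unaffected, because I can apply Hou's rule to the columns actually drawn. For convex $S$, Jensen's inequality then preserves the first half of (1.2). For general $S$ we consider three properties.

* **(R)** Some ordinary strategy gives $\delta(\bar Y_n,S)\to0$ a.s. against every strategy, and $\bar Y_n-E\bar Y_n\to0$ a.s. against every schedule.
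* **(M)** Some ordinary strategy gives $\delta(E\bar Y_n,S)\to0$ against every schedule.
* **(C)** Some continuous rule approaches $S$.

They say that $S$ can be approached reproducibly, in the mean, and continuously.

In Section 2 we show that (R) implies (M) and that (M) implies (C) (Theorem 1). In Section 3 we treat the $2\times s$ games whose mean payoff is the pair of mixed moves. There the three properties coincide, and we give a necessary and sufficient condition for them (Theorem 2). The approachable set drawn in [8] fails it. In Section 4 we construct targets for which the three properties reduce to a connectivity property of an arbitrary compact set (Theorem 3).

The construction gives two lower bounds. In Section 5 we show that the rate $K/\sqrt n$ has no substitute. In one fixed $8\times2$ game with payoffs in $\mathbb R^5$, for every positive sequence $\varepsilon_n\to0$, there is a compact set with property (R) for which no ordinary strategy achieves $\delta(E\bar Y_n,S)=O(\varepsilon_n)$ against all schedules (Theorem 4). In Section 6 we show that Hou's characterization has no Borel substitute. The approachable compact sets form a closed class in the Hausdorff metric. In one fixed $16\times2$ game with payoffs in $\mathbb R^6$, none of (R), (M), (C) defines even a Borel class (Theorem 5).

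Blackwell [3] found the sufficient condition for approachability. Hou [8], and later Spinat [14], proved that every approachable set has a subset satisfying it; see also [1] and [13]. For the usual criterion, Mannor and Perchet [11] gave lower bounds of order $n^{-1/2}$, and Mannor and Tsitsiklis [12] proved NP-hardness. Flesch, Laraki and Perchet [6] measure the distance from the expected average to a convex target in quitting games. We know of no earlier study of (R), (M) or (C) for nonconvex targets.

Topological obstructions to continuous feedback are familiar in control theory [4]. The connectivity property in Section 4 is the joinability of Krasinkiewicz and Minc [10]. The coding of trees by compact sets in Section 6 adapts a method used for path connectedness; see [2] and [9].

Section 7 contains examples.

**2. Continuous rules and the law of large numbers.** Call a rule *stable* if

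$$\sum_{m=1}^n(q_m-q_m')=O(n^{2/3})\quad\text{implies}\quad\bar\omega_n(\mathbf q)-\bar\omega_n(\mathbf q')\to0.\tag{2.1}$$

THEOREM 1. (a) *For every ordinary strategy there is a continuous rule such that $\bar\omega_n(\mathbf q)=E\bar Y_n$ for every schedule $\mathbf q$ and every $n$.*

(b) *If a stable rule approaches $S$, then $S$ has property* (R).

(c) (R) *implies* (M), *and* (M) *implies* (C).

PROOF. (a) Let $f_n(q_1,\dots,q_n)$ be the unconditional distribution of $i_{n+1}$. It is the average, with weights $\prod_m q_m(j_m)$, of the distributions obtained against the fixed column sequences $j_1,\dots,j_n$. Hence it is a polynomial. Since $j_{n+1}$ is independent of $i_{n+1}$, we have $EY_{n+1}=\omega(f_n,q_{n+1})$.

(b) Let I apply the rule to the sequence $\mathbf e=(e_{j_1},e_{j_2},\dots)$ of vertices of $Q$. Against any strategy of II, the vectors $Y_n-\omega(p_n,e_{j_n})$ are martingale differences with bounded moments of order $\alpha>1$. The averages of such a sequence tend to zero a.s. [7, Theorem 2.18]. Thus $\bar Y_n-\bar\omega_n(\mathbf e)\to0$ and $\delta(\bar Y_n,S)\to0$ a.s.

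Against a schedule $\mathbf q$, Hoeffding's inequality and the Borel–Cantelli lemma give $\sum_{m\le n}(e_{j_m}-q_m)=O(n^{2/3})$ a.s. So $\bar\omega_n(\mathbf e)-\bar\omega_n(\mathbf q)\to0$ a.s., and also in expectation by bounded convergence. Since $E\bar Y_n=E\bar\omega_n(\mathbf e)$, property (R) follows.

(c) The first implication follows from $\delta(E\bar Y_n,S)\le\|E\bar Y_n-\bar Y_n\|+\delta(\bar Y_n,S)$. The second follows from (a). □

Our definitions do not require convergence to be uniform in the schedule. The next lemma supplies the uniformity we need.

LEMMA 1. *Let a continuous rule approach $S$. There is a schedule $\mathbf q^*$ such that*

$$\eta(m)=\sup\{\delta(\bar\omega_n(\mathbf q),S):\ n\ge m,\ q_l=q_l^*\text{ for }l\le m\}\to0.\tag{2.2}$$

*Suppose also that $\varepsilon_n\downarrow0$ and that $\delta(\bar\omega_n(\mathbf q),S)=O(\varepsilon_n)$ for each $\mathbf q$. Then $\mathbf q^*$ can be chosen so that, for some $m_0$ and $C$, we have $\delta(\bar\omega_n(\mathbf q),S)\le C\varepsilon_n$ for all $n$ and all $\mathbf q$ that agree with $\mathbf q^*$ up to stage $m_0$.*

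PROOF. A *cylinder* of length $m$ is the set of schedules with given first $m$ moves. It is compact and metrizable, and each nonempty relatively open subset of it contains cylinders of arbitrarily great length.

Given $\varepsilon>0$, a cylinder is the union over $N$ of its closed subsets on which $\delta(\bar\omega_n,S)\le\varepsilon$ for all $n\ge N$. By Baire's theorem, one of these contains a cylinder, whose length we may take greater than $N$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ in turn gives nested cylinders of increasing lengths. Their common point satisfies (2.2).

For the second assertion, apply Baire's theorem to the closed sets $\{\mathbf q:\delta(\bar\omega_n,S)\le C\varepsilon_n\text{ for all }n\}$, $C=1,2,\dots$, and take $\mathbf q^*$ in the resulting cylinder. □

**3. Necessary and sufficient condition in the frequency game.** The *frequency game* has two rows, $s$ columns and mean payoff $\omega(p,q)=(q,p)$, where $p\in[0,1]$ is the probability of the first row. In this section $|z|$ is the $\ell^1$ norm, and vectors are ordered coordinatewise.

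DEFINITION 1. An *allocation* is a positively homogeneous function $h:\mathbb R^s_+\to\mathbb R$ such that

$$0\le h(z')-h(z)\le|z'-z|\qquad\text{whenever }z\le z'.\tag{3.1}$$

Its *graph* is $\{(x,h(x)):x\in Q\}$.

Allocations are 1-Lipschitz and vanish at $0$. They therefore form a compact family under uniform convergence on $Q$.

THEOREM 2. *In the frequency game, each of* (R), (M), (C) *holds for a closed set $S$ if and only if $S$ contains the graph of an allocation.*

PROOF OF NECESSITY. By Theorem 1 we may assume (C). Take $\mathbf q^*$ from Lemma 1 and fix $m$. Form a new continuous rule by acting as though $q_1^*,\dots,q_m^*$ had been played before the first stage. For this rule and every schedule,

$$\delta(\bar\omega_n,S)\le\eta(m)+Km/n.\tag{3.2}$$

For $x\in Q$, the histories $(q_1,\dots,q_n)$ with average $x$ form a nonempty compact convex set. By continuity, the values of $p_1+\dots+p_n$ on this set form an interval $[L_n(x),U_n(x)]$. Put

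$$l(x)=\liminf L_n(x)/n,\qquad u(x)=\limsup U_n(x)/n.$$

Appending the move $x$ shows that consecutive intervals $[L_n(x)/n,\,U_n(x)/n]$ are at distance at most $1/n$. If they eventually stayed a fixed distance from a number $y$, they would eventually all lie on one side of it, and $y$ would lie outside $[l(x),u(x)]$. Hence (3.2) gives

$$\delta((x,y),S)\le\eta(m)\qquad\text{for }l(x)\le y\le u(x).\tag{3.3}$$

If $nx\le n'x'$, every history of length $n$ and average $x$ extends to one of length $n'$ and average $x'$. Therefore

$$U_n(x)\le U_{n'}(x'),\qquad L_{n'}(x')\le L_n(x)+n'-n.$$

Extend $l$ and $u$ homogeneously to $\mathbb R_+^s$. For $0\ne z\le z'$, take $x=z/|z|$, $x'=z'/|z'|$ and $n'=\lceil n|z'|/|z|\rceil$, and let $n\to\infty$. We obtain

$$u(z)\le u(z'),\qquad l(z')\le l(z)+|z'-z|\qquad(z\le z'),\tag{3.4}$$

which also holds for $z=0$. As in McShane's extension formula, define

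$$h(z)=\inf_{z'\in\mathbb R_+^s}\{u(z')+|(z-z')^+|\}.$$

This function is positively homogeneous, satisfies (3.1), and is at most $u$. It is at least $l$, because (3.4) gives

$$l(z)\le l(z\wedge z')+|(z-z')^+|\le u(z\wedge z')+|(z-z')^+|\le u(z')+|(z-z')^+|.$$

By (3.3), its graph lies within $\eta(m)$ of $S$. Let $m\to\infty$ and take a convergent subsequence of these allocations. □

PROOF OF SUFFICIENCY. Let $z_n=q_1+\dots+q_n$, with $z_0=0$. Play $p_1=0$ and $p_{n+1}=h(z_n)-h(z_{n-1})$. Then $\bar\omega_n=(z_n/n,\,h(z_{n-1})/n)$, which is within $1/n$ of the graph of $h$. The rule is stable because $h$ is Lipschitz. Apply Theorem 1. □

COROLLARY 1. *In the frequency game, let a closed set $S$ contain no graph of an allocation. There is $\gamma>0$ such that every ordinary strategy that forces $\delta(\bar Y_n,S)\to0$ a.s. has, against some schedule,*

$$\limsup E\|\bar Y_n-E\bar Y_n\|\ge\gamma.$$

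PROOF. By compactness, the closed $\gamma$-neighborhood of $S$ contains no such graph when $\gamma$ is small. By Theorem 2, some schedule gives $\limsup\delta(E\bar Y_n,S)>\gamma$. The moment assumption gives uniform integrability, so $E\delta(\bar Y_n,S)\to0$. The triangle inequality completes the proof. □

**4. Targets built from compact sets.** Let $M_d$ be the $2^{d+1}\times2$ game with rows $(\sigma,w)\in\{\pm1\}\times\{\pm1\}^d$, columns $q\in\{\pm1\}$, and nonrandom payoff

$$\Big(q,\ \frac{1-\sigma}2,\ \sigma q,\ w\Big)\in\mathbb R^{3+d}.\tag{4.1}$$

We describe mixed moves by their means $q\in[-1,1]$ and $(\sigma,w)\in[-1,1]^{1+d}$. The mean payoff is again (4.1). Write

$$\bar\omega_n=(x_n,y_n,c_n,\bar w_n),\qquad D_n=nx_n,\qquad W_n=n\bar w_n.$$

Put $\rho=10^{-3}$ and $\Pi=[-\rho,\rho]^d$. Define open subsets of the $(x,y)$-plane by

$$Z=\{x>\tfrac15,\ y<\tfrac12+\rho\},$$

$$Z_a=\{|x-\tfrac14|<\rho,\ |y-\tfrac12|<\rho\},\qquad Z_b=\{|x-\tfrac12|<\rho,\ |y-\tfrac12|<\rho\}.$$

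DEFINITION 2. Let $F\subset\Pi$ be compact, with two marked points $a,b\in F$. The target $S(F)$ consists of the points $(x,y,|x|,w)$, with $x\in[-1,1]$, $y\in[0,1]$ and $w\in\Pi$, such that

$$w\in F\text{ if }(x,y)\in Z,\qquad w=a\text{ if }(x,y)\in Z_a,\qquad w=b\text{ if }(x,y)\in Z_b.$$

The set $S(F)$ is compact. For fixed $a$ and $b$, it depends continuously on $F$ in the Hausdorff metric.

DEFINITION 3. The points $a,b$ are *joinable* in $F$ if there is a continuous map $\Gamma:[1,\infty)\times[0,1]\to\mathbb R^d$ with

$$\Gamma(t,0)=a,\qquad\Gamma(t,1)=b,\qquad\lim_{t\to\infty}\max_\theta\delta(\Gamma(t,\theta),F)=0.$$

THEOREM 3. *In $M_d$, the set $S(F)$ is always approachable. Each of* (R), (M), (C) *holds for $S(F)$ if and only if $a$ and $b$ are joinable in $F$.*

Necessity rests on the following lemma, which is used again in Section 5. We extend $\bar\omega_u$ to real $u\ge1$ by linear interpolation, so that its speed is at most $K/u$.

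LEMMA 2. *Let a continuous rule approach $S=S(F)$, and let $\mathbf q^*$ satisfy* (2.2). *There are a number $t_0\ge16$ and schedules $\mathbf q^{t,\theta}$, for $t\ge t_0$ and $\theta\in[0,1]$, that agree with $\mathbf q^*$ up to stage $\lfloor\sqrt t\rfloor$ and have the following properties. The map $\Phi(t,\theta,u)=\bar w_u(\mathbf q^{t,\theta})$ is continuous on*

$$\mathcal D=\{(t,\theta,u):t_0\le t\le u,\ 0\le\theta\le1\}.$$

*With $\Delta(t,\theta,u)=\delta(\bar\omega_u(\mathbf q^{t,\theta}),S)$, it satisfies*

$$\delta(\Phi,F)\le\Delta,\qquad\|\Phi(t,0,t)-a\|\le\Delta(t,0,t),\qquad\|\Phi(t,1,t)-b\|\le\Delta(t,1,t).\tag{4.2}$$

*Moreover $\Delta\to0$ as $t\to\infty$, uniformly in $\theta$ and $u\ge t$.*

PROOF. For $t\ge16$ put $q^{t,\theta}_n=\int_{n-1}^nv(\xi)\,d\xi$, where

$$v(\xi)=\begin{cases}q^*_{\lceil\xi\rceil},&0<\xi\le\sqrt t,\\-1,&\sqrt t<\xi\le t/4,\\1,&t/4<\xi\le t/2,\\(1+\theta)/2,&\xi>t/2.\end{cases}$$

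Each move is continuous in $(t,\theta)$, so $\Phi$ is continuous. Also $\Delta\le\eta(\lfloor\sqrt t\rfloor)+K/t$, which gives the last assertion. The error terms below are uniform in $\theta$ and $u\ge t$ as $t\to\infty$.

At the stages $\lfloor t/4\rfloor$, $\lfloor t/2\rfloor$ and $\lfloor u\rfloor$, the values of $D_n$ are, up to $O(\sqrt t)$,

$$-\frac t4,\qquad0,\qquad\frac{1+\theta}2\Big(u-\frac t2\Big).$$

Since the third coordinate equals $|x|$ on $S$, at these stages we have $\sum_{m\le n}\sigma_mq_m=|D_n|+o(n)$. On each of the three blocks ending at these stages, $q_m$ is constant except at $O(\sqrt t)$ stages, and the constant has modulus at least $\frac12$. The sums of $\sigma_m$ over the blocks are therefore

$$-\frac t4+o(t),\qquad-\frac t4+o(t),\qquad u-\frac t2+o(u).$$

Consequently

$$(x_u,y_u)=\Big(\frac{1+\theta}2\Big(1-\frac t{2u}\Big),\ \frac t{2u}\Big)+o(1).\tag{4.3}$$

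Choose $t_0$ so that, for $t\ge t_0$, both $\Delta$ and the error in (4.3) are less than $\rho/2$. A point of $S$ nearest to $\bar\omega_u$ then has its first two coordinates in $Z$. When $u=t$, they are in $Z_a$ for $\theta=0$ and in $Z_b$ for $\theta=1$. This proves (4.2). □

PROOF OF NECESSITY IN THEOREM 3. Assume (C). Follow the segment from $a$ to $\Phi(t,0,t)$, then the path $\theta\mapsto\Phi(t,\theta,t)$, then the segment to $b$. By Lemma 2, these paths satisfy Definition 3 after a shift of $t$. □

PROOF OF SUFFICIENCY IN THEOREM 3. Let $\Gamma$ be as in Definition 3. After projecting onto $\Pi$, we may assume that its values lie in $\Pi$. Since $\Gamma$ is uniformly continuous on compact sets, we may replace $t$ by a function of $t$ that increases to infinity so slowly that

$$\sup\{\|\Gamma(m,\theta)-\Gamma(n,\theta')\|:\ n/2\le m\le n,\ |\theta-\theta'|\le(\log n)^{-1/2}\}\to0.\tag{4.4}$$

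Choose Lipschitz functions $\varphi_a,\varphi_b:\mathbb R^2\to[0,1]$ such that

* $\varphi_a=1$ on $\{x\le0.33,\ y\ge0.52\}$, and $\varphi_a=0$ outside $\{x<0.35,\ y>0.51\}$;
* $\varphi_b=1$ on $\{x\ge0.4,\ y\ge0.52\}$, and $\varphi_b=0$ outside $\{x>0.35,\ y>0.51\}$.

Let $\operatorname{med}$ denote the median of three numbers, taken coordinatewise for vectors. Starting from $D_0=0$, $\theta_0=0$ and $W_1=0$, define a rule by

$$\begin{aligned}
\sigma_n&=\operatorname{med}\big(-1,\ D_{n-1}/n^{3/4},\ 1\big),\\
\theta_n&=\operatorname{med}\Big(\varphi_b(x_n,y_n),\ \frac{\log n}{\log(n+1)}\,\theta_{n-1},\ 1-\varphi_a(x_n,y_n)\Big),\\
g_n&=\Gamma(n,\theta_n),\\
W_{n+1}&=\operatorname{med}\big(W_n-\mathbf 1,\ (n+1)g_n,\ W_n+\mathbf 1\big).
\end{aligned}\tag{4.5}$$

Here $\mathbf 1=(1,\dots,1)$ and $w_{n+1}=W_{n+1}-W_n$. The first line is a standard smoothed best reply in matching pennies. We show that the rule approaches $S(F)$ and is stable. Theorem 1 then gives all three properties.

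*Step 1: the third coordinate.* Let $H_n(D)=|D|$ for $|D|\ge n^{3/4}$, and $H_n(D)=(D^2n^{-3/4}+n^{3/4})/2$ otherwise. Then $\sigma_n=H_n'(D_{n-1})$, and

$$|H_n(D_n)-H_n(D_{n-1})-\sigma_nq_n|\le\tfrac12n^{-3/4},\qquad|H_n-H_{n-1}|\le\tfrac12\big(n^{3/4}-(n-1)^{3/4}\big).$$

Summing gives $c_n=|x_n|+O(n^{-1/4})$.

*Step 2: tracking.* Consider one coordinate of $W$ and $g$. If $g_m\le G$ and $|G|\le\rho$, then (4.5) gives

$$W_{m+1}-(m+1)G\le\max(W_m-mG-\tfrac12,\ 0).\tag{4.6}$$

There is a symmetric lower bound. Taking $G=\pm\rho$ shows that $\bar w_n\in\Pi$ for all $n$.

Let $n$ be large and $n_1=\lceil0.99n\rceil$. Take $G=\max_{n_1\le m<n}g_m$. Then $W_{n_1}-n_1G\le2\rho n\le(n-n_1)/2$, so (4.6) gives $W_n\le nG$. The same argument applies to the minimum. Thus each coordinate of $\bar w_n$ lies between the least and greatest values of that coordinate of $g_m$, $n_1\le m<n$.

*Step 3: the constraints on $w$.* Let $n$ be large and $(x_n,y_n)\in Z$. For $0.9n\le m\le n$ we have $D_m>0.1n$, and so $\sigma_{m+1}=1$. Hence $my_m=ny_n$ for these $m$.

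In particular, $y_m<0.501/0.99<0.51$ for $n_1\le m\le n$. Both cutoffs vanish at these stages, so $\theta_m\log(m+1)$ is constant there and $\theta_m-\theta_n=O(1/\log n)$. By Step 2 and (4.4),

$$\bar w_n=\Gamma(n,\theta_n)+o(1).\tag{4.7}$$

Thus $\delta(\bar w_n,F)=o(1)$.

Suppose further that $(x_n,y_n)\in Z_a\cup Z_b$, and put $n_0=\lceil0.95n\rceil$. Then $y_{n_0}=ny_n/n_0>0.52$.

* In $Z_a$, we have $x_m\le(0.251+0.05)/0.95<0.33$ for $n_0\le m\le n$. So $\theta_{n_0}=0$, and $\varphi_b$ vanishes at all these stages. Hence $\theta_n=0$.
* In $Z_b$, we have $x_m\ge0.499-0.05>0.4$ for $n_0\le m\le n$. So $\theta_{n_0}=1$, and $\varphi_a$ vanishes at all these stages. Hence $\theta_n\ge\log(n_0+1)/\log(n+1)=1-O(1/\log n)$.

By (4.4) and (4.7), $\bar w_n$ is $a+o(1)$ in the first case and $b+o(1)$ in the second. Outside $Z$, the only constraint on $w$ is $w\in\Pi$. With Step 1, this proves that the rule approaches $S(F)$.

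*Step 4: stability.* Suppose $D_n-D_n'=O(n^{2/3})$. Then $\sigma_n-\sigma_n'$, $x_n-x_n'$ and $y_n-y_n'$ are $O(n^{-1/12})$, and $c_n-c_n'\to0$ by Step 1. The median is 1-Lipschitz for the maximum norm. So the numbers $d_n=|\theta_n-\theta_n'|\log(n+1)$ satisfy

$$d_n\le\max\big(d_{n-1},\ Cn^{-1/12}\log(n+1)\big),$$

and they are bounded. By (4.4), $g_n-g_n'\to0$. Finally,

$$\|W_{n+1}-W_{n+1}'\|_\infty\le\max\big(\|W_n-W_n'\|_\infty,\ (n+1)\|g_n-g_n'\|_\infty\big),$$

which gives $W_n-W_n'=o(n)$. □

PROOF THAT $S(F)$ IS ALWAYS APPROACHABLE. Keep the formulas for $\sigma_n$ and $W_n$ in (4.5). Put $g_0=a$. Let $g_n=a$ if $\varphi_a(x_n,y_n)>0$, let $g_n=b$ if $\varphi_b(x_n,y_n)>0$, and let $g_n=g_{n-1}$ otherwise. Steps 1 and 2 are unchanged. The estimates of Step 3 show that, if $n$ is large and $(x_n,y_n)\in Z$, then $g_m$ is constant for $n_1\le m\le n$. Its value lies in $F$, and it is $a$ in $Z_a$ and $b$ in $Z_b$. So this discontinuous rule approaches $S(F)$. By the first paragraph of the proof of Theorem 1(b), $S(F)$ is approachable. □

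**5. Arbitrarily slow convergence.**

THEOREM 4. *Let $\varepsilon_n>0$ tend to zero. In the $8\times2$ game $M_2$ there is a compact set $S\subset\mathbb R^5$ with properties* (R), (M) *and* (C) *such that:*

(a) *for every continuous rule, some schedule gives $\limsup\delta(\bar\omega_n,S)/\varepsilon_n=\infty$;*

(b) *for every ordinary strategy, some schedule gives $\limsup\delta(E\bar Y_n,S)/\varepsilon_n=\infty$.*

The idea is that an average which stays away from the origin can turn about it only $O(\log N)$ times in $N$ stages. We choose $F$ so that a prescribed accuracy requires $N$ turns.

PROOF. Enlarging $\varepsilon_n$, we may assume that it is nonincreasing and at least $1/n$. Put $\gamma_j=\rho\,10^{-j-1}$ for $j\ge1$, and choose integers $N_j\ge j$ with $\varepsilon_{N_j}\le\gamma_j/j$. The intervals

$$I_j=[\rho/2+\gamma_j,\ \rho/2+5\gamma_j]$$

are disjoint and lie in $(\rho/2,\rho)$. Let $\kappa$ be a continuous function on $(\rho/2,\infty)$ that equals $2\pi N_j$ on $I_j$ and vanishes on $[\rho,\infty)$. Identify $\mathbb R^2$ with $\mathbb C$, and set

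$$F=\{w:|w|=\rho/2\}\cup\{Re^{i\kappa(R)}:\rho/2<R\le\rho\},\qquad a=\rho,\quad b=\rho/2.$$

This set is compact. Given $R\in(\rho/2,\rho]$, follow the spiral from $a$ to radius $R$, move radially to the circle, and then move along the circle as the angle goes from $\kappa(R)$ to $0$. This path depends continuously on $R$ and stays within $R-\rho/2$ of $F$. Thus $a$ and $b$ are joinable, and $S=S(F)$ has all three properties by Theorem 3.

By Theorem 1(a), it suffices to prove (a). Suppose that a continuous rule gives $\delta(\bar\omega_n,S)=O(\varepsilon_n)$ for every schedule. Apply the second part of Lemma 1, and then Lemma 2. After increasing $t_0$, we have

$$\Delta(t,\theta,u)\le C\varepsilon_{\lceil u\rceil}<\rho/100\qquad\text{on }\mathcal D.\tag{5.1}$$

In particular $|\Phi|\ge\rho/4$. Since $\mathcal D$ is convex, we can write $\Phi=Re^{iA}$ with $R>0$ and $A$ real and continuous.

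By (4.2) and (5.1), $A(t,0,t)$ and $A(t,1,t)$ each stay near a fixed multiple of $2\pi$. Normalize $A$ so that $A(t,0,t)\to0$. The function $A(t_0,\theta,t_0)$ is also bounded. The speed bound $K/u$ gives

$$|A(t,\theta,u)-A(t,\theta,t)|\le(4K/\rho)\log(u/t).$$

Hence there is a constant $C'$ such that

$$|A(t,\theta,u)|\le C'\log u\qquad\text{if }\theta\in\{0,1\}\text{ or }t=t_0.\tag{5.2}$$

Fix $j>C$ so large that $N=N_j$ satisfies $N\ge t_0$ and $2\pi N-1>C'\log N$. On the convex set $\mathcal D_N=\mathcal D\cap\{u\ge N\}$ we have $\delta(\Phi,F)<\gamma_j$. Let

$$g(R)=\operatorname{med}\Big(0,\ \frac{R-\rho/2-2\gamma_j}{2\gamma_j},\ 1\Big),$$

which rises from $0$ to $1$ across the middle half of $I_j$. Define $\chi:\mathcal D_N\to\mathbb R/\mathbb Z$ by

$$\chi=\begin{cases}g(R)\bmod1,&|A-2\pi N|<1,\\0,&\text{otherwise.}\end{cases}$$

This map is continuous. Indeed, where $R$ is outside the closed middle half of $I_j$, it vanishes locally. Where $R$ is inside, a point of $F$ nearest to $\Phi$ has modulus in $I_j$ and so lies on the positive real axis. There $A$ is within $\frac12$ of a multiple of $2\pi$, and the condition $|A-2\pi N|<1$ is locally constant.

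For $T\ge N$, we compute in two ways the increment of $\chi$ along the path $\theta\mapsto(T,\theta,T)$. By the increment we mean the change in a continuous real lift.

First, join the endpoints of this path by the polygon

$$(T,0,T)\to(N,0,N)\to(t_0,0,N)\to(t_0,1,N)\to(N,1,N)\to(T,1,T).$$

On the three middle sides, $\chi=0$ by (5.2). On the first and last sides, $\Phi$ is within $\gamma_j$ of $a$ or $b$, so $g(R)\in\{0,1\}$ and again $\chi=0$. Since $\mathcal D_N$ is convex, the increment is $0$.

Second, let $T$ be very large. The function $\kappa$ is uniformly continuous on $[\rho/2+\gamma_j,\infty)$. So by (5.1), at every point of the path where $R\ge\rho/2+2\gamma_j$, the number $A-\kappa(R)$ is within $\frac12$ of a multiple of $2\pi$. Therefore

$$G=\begin{cases}g(R),&R>\rho/2\text{ and }|A-\kappa(R)|<1,\\0,&\text{otherwise}\end{cases}$$

is a continuous real function along the path. It is a lift of $\chi$, because $\kappa=2\pi N$ on $I_j$. At $\theta=0$ the pair $(R,A)$ is close to $(\rho,0)$, so $G=1$. At $\theta=1$ we have $g(R)=0$, so $G=0$. The increment is thus $-1$, a contradiction. □

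**6. Nonexistence of a Borel criterion.** Give the nonempty compact subsets of $\mathbb R^k$ the Hausdorff metric. In any game, the approachable ones form a closed class. To see this, let approachable sets $S_i$ converge to $S$. By [8], each has a compact subset satisfying Blackwell's separation condition. A subsequence of these subsets converges to a subset of $S$. The condition passes to the limit, on taking limits of nearest points and of separating moves.

A *tree* is a nonempty set of finite sequences of positive integers that is closed under initial segments. The trees form a compact metrizable space in the product topology. The set of trees with an infinite branch is complete analytic, and hence not Borel [9, Theorem 27.1].

THEOREM 5. *In the $16\times2$ game $M_3$, there is a continuous map $\mathcal T\mapsto S_{\mathcal T}$ from trees to approachable compact subsets of $\mathbb R^6$ such that each of* (R), (M), (C) *holds for $S_{\mathcal T}$ if and only if $\mathcal T$ has an infinite branch. In this game, therefore, none of the three properties defines a Borel class of compact sets.*

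We construct compact sets $F_{\mathcal T}$ and establish the theorem through three lemmas. Put $\mathbb T=\mathbb R/\mathbb Z$. The dyadic solenoid

$$\Sigma=\{(\zeta_n)\in\mathbb T^{\mathbb N}:\zeta_n=2\zeta_{n+1}\text{ for all }n\}$$

is compact, connected and one-dimensional, and it embeds in $\mathbb R^3$. We regard the $\zeta_n$ as functions on $\Sigma$. Let $o$ be its zero element. Let $o'$ be a point for which $\{\zeta_n(o')\}$ is dense in $\mathbb T$. To obtain one, choose the successive halvings according to a binary sequence that contains every finite word.

*The basic piece.* Work in $\mathbb R^3\times\mathbb R^2\times\mathbb R$, with closed unit ball $B$ and last basis vector $e$. Place $\Sigma$ in the first factor, within $\frac14$ of the origin.

For $i\ge1$, choose a polygonal path $\mu_i$ in $\mathbb R^3$ from $o$ to $o'$ that stays within $2^{-i-3}$ of $\Sigma$. This is possible because $\Sigma$ is connected. Choose simple polygonal loops $\lambda_i$ in $\mathbb R^2$, based at $0$ and otherwise disjoint, with diameters at most $2^{-i-3}$. The path $(\mu_i,\lambda_i,0)$ traces a polygonal arc $J_i$ from $o$ to $o'$. These arcs meet $\Sigma$ and each other only at their ends, and every neighborhood of $\Sigma$ contains all but finitely many of them. Thus

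$$X=\Sigma\cup\bigcup_{i\ge1}J_i\cup[-e,o]\cup[o',e]$$

is compact. It lies in the interior of $B$, apart from $\pm e$.

Choose disjoint closed balls $B_i$ in the interior of $B$, with radii at most $2^{-i-3}$, so that $X\cap B_i$ is a diameter of $B_i$ lying in the interior of an edge of $J_i$. Let $\Lambda_i$ be a similarity of $B$ onto $B_i$ that takes $[-e,e]$ to this diameter, oriented from $o$ toward $o'$. Let $X^\circ$ be $X$ with the interiors of the $B_i$ removed.

*The set of a tree.* For $\nu=(i_1,\dots,i_n)$ write $\Lambda_\nu=\Lambda_{i_1}\circ\dots\circ\Lambda_{i_n}$. Define

$$F_{\mathcal T}=\text{closure of }\bigcup_{\nu\in\mathcal T}\Lambda_\nu(X^\circ),\qquad a=-e,\quad b=e.$$

The balls $B_i$ accumulate only on $\Sigma$. Hence, with $\mathcal T_i=\{\nu:i\nu\in\mathcal T\}$,

$$F_{\mathcal T}=X^\circ\cup\bigcup_{(i)\in\mathcal T}\Lambda_i(F_{\mathcal T_i}).\tag{6.1}$$

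In particular, for $\nu\in\mathcal T$, the set $F_{\mathcal T}$ meets the boundary of $\Lambda_\nu(B)$ only at the two poles $\Lambda_\nu(\pm e)$.

Call an additive map $V:C(F,\mathbb T)\to\mathbb R$ an *increment from $a$ to $b$* on $F$ if

* $V(\psi)\equiv\psi(b)-\psi(a)\pmod 1$ for every $\psi$;
* $V(g\bmod1)=g(b)-g(a)$ for every continuous real function $g$.

The existence of such a map depends only on the homeomorphism type of $(F,a,b)$.

LEMMA 3. *If $a$ and $b$ are joinable in a compact set $F\subset\mathbb R^d$, then $F$ carries an increment from $a$ to $b$.*

PROOF. By Tietze's theorem, each $\psi\in C(F,\mathbb T)$ extends to a neighborhood of $F$. For large $t$, the change in a real lift of the extension along $\Gamma(t,\cdot)$ is defined. It is continuous in $t$ and congruent to $\psi(b)-\psi(a)$, so it is eventually constant. Let $V(\psi)$ be this constant.

The difference of two extensions has, on a smaller neighborhood, a real lift that vanishes on $F$. So $V(\psi)$ does not depend on the extension. Additivity and the two listed properties follow. □

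Let $\hat X$ be $X$ with $-e$ and $e$ identified to a point $*$. The two end segments then form one more arc $J_0$ from $o$ to $o'$. For $i\ge0$, let $\chi_i:\hat X\to\mathbb T$ vanish off $J_i$ and increase by one full turn along $J_i$. For $i\ge1$, let the whole turn take place on the diameter of $B_i$.

LEMMA 4. *Let $V':C(\hat X,\mathbb T)\to\mathbb Z$ be additive and vanish on maps that have a continuous real lift. If $V'(\chi_i)=0$ for all $i\ge1$, then $V'(\chi_0)=0$.*

PROOF. Each $\zeta_n$ extends to some $\psi_n\in C(\hat X,\mathbb T)$. Indeed, it extends to a neighborhood of $\Sigma$, which contains all but finitely many of the arcs, and the remaining arcs can be treated separately. Let $\beta_n\in\mathbb R$ be the change in a lift of $\psi_n$ along $J_0$. Then $\beta_n\equiv\zeta_n(o')\pmod1$.

Fix $n$. The map $\psi_n-2\psi_{n+1}$ vanishes on $\Sigma$, so it makes an integer number $l_i$ of turns along $J_i$. Its restriction to $J_i$ tends uniformly to zero as $i\to\infty$. Hence only finitely many $l_i$ are nonzero, and

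$$\psi_n-2\psi_{n+1}-\sum_il_i\chi_i$$

has a continuous real lift that vanishes on $\Sigma$. Also $l_0=\beta_n-2\beta_{n+1}$. With $m=V'(\chi_0)$, we obtain

$$V'(\psi_n)-m\beta_n=2\big(V'(\psi_{n+1})-m\beta_{n+1}\big).$$

So $V'(\psi_n)-m\beta_n\to0$. As $V'(\psi_n)$ is an integer, $m\zeta_n(o')\to0$ in $\mathbb T$. The density of $\{\zeta_n(o')\}$ forces $m=0$. □

LEMMA 5. *If $\mathcal T$ has an infinite branch, then $F_{\mathcal T}$ contains a path from $a$ to $b$. If $F_{\mathcal T}$ carries an increment from $a$ to $b$, then $\mathcal T$ has an infinite branch.*

PROOF. Let $(i_1,i_2,\dots)$ be a branch. Start with the arc $[-e,o]\cup J_{i_1}\cup[o',e]$. Replace the diameter of $B_{i_1}$ by the image under $\Lambda_{i_1}$ of $[-e,o]\cup J_{i_2}\cup[o',e]$, and continue in this way. The changes take place in nested balls whose radii tend to zero. So the paths converge uniformly to a path in $F_{\mathcal T}$.

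Conversely, let $V$ be an increment. For $\nu\in\mathcal T$, define $\pi_\nu:F_{\mathcal T}\to\hat X$ as follows. Send all points outside the interior of $\Lambda_\nu(B)$ to $*$. Inside, apply $\Lambda_\nu^{-1}$ and then project each $B_i$ orthogonally onto its diameter. This map is continuous, by (6.1) and because the radii of the $B_i$ tend to zero.

Since $\pi_\nu(a)=\pi_\nu(b)$, the map $V_\nu(\psi)=V(\psi\circ\pi_\nu)$ is additive, integer valued, and zero on maps with a real lift. Put $m_\nu=V_\nu(\chi_0)$.

On $F_{\mathcal T}\cap\Lambda_\nu(B)$, the map $\chi_0\circ\pi_\nu$ has a real lift that vanishes off the two end segments. Its value at $\Lambda_\nu(e)$ is one less than its value at $\Lambda_\nu(-e)$. In particular $m_\varnothing=-1$.

Let $i\ge1$. If $\nu i\notin\mathcal T$, then $\chi_i\circ\pi_\nu=0$, so $V_\nu(\chi_i)=0$. Suppose $\nu i\in\mathcal T$. Inside $\Lambda_{\nu i}(B)$, the map $\chi_i\circ\pi_\nu$ has a real lift that increases by one from the first pole to the second. The sum

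$$\chi_i\circ\pi_\nu+\chi_0\circ\pi_{\nu i}$$

therefore has a lift inside this ball with equal values at the poles. It is constant outside the ball, so it lifts on all of $F_{\mathcal T}$. Hence $V_\nu(\chi_i)=-m_{\nu i}$.

By Lemma 4, every $\nu\in\mathcal T$ with $m_\nu\ne0$ has a successor $\nu i\in\mathcal T$ with $m_{\nu i}\ne0$. Starting from the root, we obtain an infinite branch. □

PROOF OF THEOREM 5. Let $U$ be the set $F_{\mathcal T}$ of the full tree; it contains all the others. We use three classical facts about compact metric spaces [5, Chapter 1].

1. Such a space has dimension at most one if it is a countable union of closed sets of dimension at most one.
2. It has dimension at most one if it admits continuous maps, with arbitrarily small fibers, onto compact spaces of dimension at most one.
3. If it has dimension at most one, it embeds in $\mathbb R^3$.

Project each ball $\Lambda_\nu(B)$, with $\nu$ of length $n$, onto its diameter $\Lambda_\nu([-e,e])$. This maps $U$ continuously onto a compact countable union of segments and solenoids, and it moves points by at most $16^{-n}$. Hence $\dim U\le1$, and there is an embedding $\iota:U\to\Pi\subset\mathbb R^3$. Define

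$$S_{\mathcal T}=S(\iota F_{\mathcal T}),$$

with marked points $\iota a$ and $\iota b$. Points connected by a path are joinable. So Theorem 3 and Lemmas 3 and 5 give approachability and the stated equivalence.

It remains to check continuity. For $0<\varepsilon<2$, only finitely many $\nu$ have $\operatorname{diam}\Lambda_\nu(B)>\varepsilon$; call them large. Every other piece $\Lambda_\nu(X^\circ)$ of $F_{\mathcal T}$ lies in a ball of diameter at most $\varepsilon$ that touches the piece of a large initial segment of $\nu$. Two trees with the same large nodes therefore give sets $F_{\mathcal T}$ within Hausdorff distance $\varepsilon$. Since $\iota$ is uniformly continuous and $F\mapsto S(F)$ is continuous, so is $\mathcal T\mapsto S_{\mathcal T}$. □

**7. Examples.**

7.1. Take $s=2$ in the frequency game and omit the redundant coordinate $q(2)$. This is the game of [8, Example 5.1]. Let $\ell$ be the affine function on $[0,1]$ that extends a chord of the graph of $h$. Its homogeneous extension is $\ell(1)z_1+\ell(0)z_2$. Thus the difference quotients of $h$ in the two coordinate directions are the numbers $\ell(1)$ and $\ell(0)$, and (3.1) says that these lie in $[0,1]$. The graphs of allocations are therefore exactly the members of Hou's class $\mathscr H$.

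Hou showed that containing a member of $\mathscr H$ is sufficient for approachability. His Figure 1, a union of six segments and two triangles, is approachable and contains none. Theorem 2 shows that his sufficient condition is necessary and sufficient for each of (R), (M) and (C). By Corollary 1, every ordinary strategy that approaches the set in his figure leaves $\bar Y_n$ with fluctuations of constant order along a subsequence, against some opponent who draws columns independently.

7.2. In the $4\times2$ game $M_1$, let $F=\{a,b\}$ with $a\ne b$. Then $S(F)$ is a finite union of polytopes in $\mathbb R^4$. By Theorem 3, it is approachable and has none of the three properties.

7.3. In $M_3$, let $F$ be a copy of $\Sigma$ in the interior of $\Pi$, with $a=o$ and $b=o'$. An increment would satisfy $V(\zeta_n)=2V(\zeta_{n+1})$, which forces $\zeta_n(o')\to0$. So the points are not joinable, and $S(F)$ fails (C). On the other hand, each small closed $\varepsilon$-neighborhood $F_\varepsilon$ of $F$ contains a path from $a$ to $b$, and $S(F_\varepsilon)$ lies within $\varepsilon$ of $S(F)$. Thus every closed neighborhood of $S(F)$ has property (R), although $S(F)$ has none of the three properties.

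We have not determined the least dimensions in which Theorems 4 and 5 hold, or the possible rates when the target is a finite union of polytopes.
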